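# A probability-one combined homotopy that converges whenever a smooth nonlinear programming problem has a K-K-T point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an explicit combined homotopy, with one additional scalar variable, for non-convex programs with $C^3$ data and possibly unbounded feasible sets. For almost all values of its auxiliary parameters, we prove necessary and sufficient conditions for global convergence. The interior version starts at any strictly feasible point. If the Mangasarian-Fromovitz constraint qualification holds on the feasible set, its path converges to a K-K-T point exactly when the feasible component of the starting point contains one. The shifted version starts anywhere, needs no constraint qualification, and converges to a K-K-T point exactly when one exists. In both versions the whole path converges, multipliers included, and no cone condition or condition at infinity is imposed. The path performs an exhaustive search, and no complexity bound is claimed.

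**Keywords:** combined homotopy; nonlinear programming; unbounded non-convex sets; global convergence; space-filling curves

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad u(x)\le 0,\quad v(x)=0, \tag{1}$$

where $f:R^n\to R$, $u:R^n\to R^m$ and $v:R^n\to R^l$ are of class $C^3$. Its Karush-Kuhn-Tucker (K-K-T) points are the $x$-components of the solutions $w=(x,y,z)$ of

$$\nabla f(x)+\nabla u(x)y+\nabla v(x)z=0,\quad v(x)=0,\quad Yu(x)=0,\quad u(x)\le0,\quad y\ge0. \tag{2}$$

Here $Y=\operatorname{diag}(y)$, and the columns of $\nabla u$ and $\nabla v$ are the constraint gradients.

Probability-one homotopies go back to Chow, Mallet-Paret and Yorke [1], and Watson [2] developed their theory for nonlinear programming. Feng, Lin and Yu [3] treated non-convex programs by the combined homotopy interior point (CHIP) method, assuming a bounded feasible set with the normal cone condition. That condition was relaxed by means of auxiliary mappings in [4, 5]. Constraint shifting [6] permits infeasible starts, but needs a regular deformation of the feasible set into one satisfying a cone condition. Unbounded sets were treated in [7, 8] under conditions at infinity. Boundedness and a cone condition still appear in the recent multiobjective work [9], where the conclusion concerns accumulation points. The sequential homotopy method [10] follows a primal-dual flow instead, and its analysis assumes coercivity and descent conditions along the flow.

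The closest result to ours is Theorem 2.1 of Su, Li and Xu [11]. It asserts convergence of the CHIP method on unbounded sets under five assumptions, which include a generalized cone condition and the absence of solutions at infinity.

We show that, after a change of the homotopy, the constraint qualification is the only structural assumption needed. Under it, a strictly feasible path converges to a K-K-T point if and only if the feasible component of its starting point contains one (Theorem 2.1). No continuous feasible path can succeed under a weaker condition. If infeasible points are allowed, solvability of (2) alone suffices (Theorem 2.2). The limit can also be required to meet an objective bound or, under further regularity, a second-order sufficient condition, provided such a K-K-T point exists (Theorem 2.3). These results hold for every permitted starting point and almost all auxiliary parameters. They concern the new homotopy, not the one in [11].

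The idea is to replace the fixed point $x^{(0)}$ in the term $x-x^{(0)}$ of the CHIP homotopy by a moving anchor, governed by one more equation. Several ingredients are borrowed. The anchor uses the digit functions of Schoenberg's space-filling curve [12] and tracks a given path by delta modulation. Space-filling curves were applied to equations on bounded boxes by Butz [13] and Galántai [14]. Our path resembles the reversible tour of a tree in [15]. Primal-dual proximal terms occur in [10], and the analytic center of the multiplier set is familiar from barrier methods [16]. To our knowledge, the resulting homotopy and its convergence theorems are new.

## 2 Main results

Put $N=n+m+l$, and let $R^m_{++}$ be the positive orthant. Write

$$X=\{x:u(x)\le0,\ v(x)=0\},\qquad X^0=\{x:u(x)<0,\ v(x)=0\},\qquad B(x)=\{i:u_i(x)=0\}.$$

The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $x\in X$ if $\nabla v(x)$ has full column rank and some $d$ satisfies $\nabla v(x)^Td=0$ and $\nabla u_i(x)^Td<0$ for all $i\in B(x)$.

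The homotopy of [5, 11] is

$$\begin{pmatrix}(1-\lambda)[\nabla f+\nabla u\,y+\lambda\xi y^2]+[\nabla v+\lambda(\eta-\nabla v)]z+\lambda(x-x^{(0)})\\ v(x)\\ Yu(x)-\lambda Y^{(0)}u(x^{(0)})\end{pmatrix}=0, \tag{3}$$

where the mappings $\xi(x)$ and $\eta(x)$ have to be found for each feasible set. In brief, [11] assumes:

- (A₁) $X^0$ is nonempty and there is no solution at infinity;
- (A₂) a positive independence condition on $\nabla u,\xi,\nabla v,\eta$, which implies MFCQ on $X$;
- (A₃) the cone with vertex $x\in X$ generated by the active $\xi_i(x)$ and the $\pm\eta_j(x)$ meets $X$ only at $x$;
- (A₄) $\nabla v$ has full column rank and $\nabla v^T\eta$ is nonsingular on $X$;
- (A₅) global inequalities linking $\xi,\eta$ with $u,v$.

We use neither $\xi$ nor $\eta$. Fix $w^{(0)}=(x^{(0)},y^{(0)},0)$ with $y^{(0)}>0$. Two versions will be treated together.

- **(I) Interior version.** Here $\kappa=0$, $x^{(0)}\in X^0$, $b=-u(x^{(0)})$, and $\nabla v$ has full column rank on $X^0$. Let $X_c$ be the closure of the connected component of $X^0$ containing $x^{(0)}$.
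- **(S) Shifted version.** Here $\kappa=1$, and $x^{(0)}\in R^n$ and $b\in R^m_{++}$ are arbitrary.

In both versions put $c=Y^{(0)}b>0$.

The following functions do not depend on $f$, $u$ or $v$. Let $\sigma$ be the nondecreasing $C^\infty$ function equal to $0$ for $\tau\le0$, to $1$ for $\tau\ge1$, and to $(1+e^{1/\tau-1/(1-\tau)})^{-1}$ for $0<\tau<1$. For $\theta\in R$ and $\lambda>0$ set

$$\begin{aligned}
p(\theta)&=2\sigma(\cos\pi\theta+\tfrac12)-1, & \rho(\theta)&=1+\sum_{i\ge1}\sigma(3(\theta-i)-1),\\
\mu(\lambda)&=\lambda^3+(1-\lambda^3)\sigma(4\lambda-1), & \delta(\theta)&=\tfrac14(1-e^{-\theta})^2,\\
t(\theta,\lambda)&=e^{\rho(\theta)}(\lambda^{-3}-8), & \lambda_k(\theta)&=(8+ke^{-\rho(\theta)})^{-1/3}.
\end{aligned}$$

The function $p$ has period $2$, equals $1$ on $[0,\frac13]$ and $-1$ on $[\frac23,1]$, and vanishes on $\frac12+\mathbb Z$. For each integer $J\ge1$ we have $\rho=J$ on $[J,J+\frac13]$. On $(0,1]$ we have $\lambda^3\le\mu\le1$, with $\mu=\lambda^3$ for $\lambda\le\frac14$, and $\mu=1$ exactly when $\lambda\ge\frac12$. Finally, $t=k$ exactly when $\lambda=\lambda_k$.

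Define the anchor $\bar w=(\bar x,\bar y,\bar z)$ and a function $D$ by

$$\bar w_i(\theta,\lambda)=w^{(0)}_i+\rho\sum_{k\ge0}(\lambda_k-\lambda_{k+1})\,\sigma(t-k)\,p(3^{kN+i}\theta),\qquad i=1,\dots,N, \tag{4}$$

$$D(\theta,\lambda)=\delta(\theta)+2\sum_{k\ge0}[\sigma(t-k)-\sigma(t-k-1)]\,[1-p(3^k\theta)^2]. \tag{5}$$

These sums are locally finite for $\lambda>0$, so both functions are $C^\infty$. We have $D\ge\delta$ everywhere. For $\lambda\ge\frac12$ we have $\bar w=w^{(0)}$ and $D=\delta$. The terms with $k\ge K$ contribute at most $\rho\lambda_K$ to (4). Hence (4) converges uniformly for bounded $\theta$, and $\bar w$ extends continuously to $\lambda=0$.

Let $q:R^N\times(0,\infty)\to[0,1]$ be a $C^2$ function. It is needed only for Theorem 2.3; in Theorems 2.1 and 2.2 we take $q\equiv0$. For parameters $(a,\gamma)\in R^n\times(1,2)$, our homotopy is

$$H(w,\theta,\lambda)=\begin{pmatrix}
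(1-\mu)[\nabla f(x)+\nabla u(x)y]+\nabla v(x)z+\rho(x-\bar x)+\varepsilon a\\
v(x)-\mu v(x^{(0)})-\kappa\rho(z-\bar z)\\
Y[u(x)-\mu(u(x^{(0)})+b)-\kappa\rho(y-\bar y)]+\mu c\\
\|w-\bar w\|^2+(1-\mu)q(w,\rho)/\rho+\lambda^2[D-\gamma(1-\lambda)]
\end{pmatrix}=0, \tag{6}$$

where $\varepsilon=\mu(1-\mu+\|x-x^{(0)}\|^2)$. It is a $C^2$ map on $\Omega=\{(w,\theta,\lambda):y>0,\ \lambda>0\}$, with blocks $H_1,\dots,H_4$. In version (I), $H_2$ and $H_3$ are the last two blocks of (3) with $\mu$ in place of $\lambda$, so every zero has $x\in X^0$.

By the last equation, every zero of $H$ satisfies

$$\lambda\le1,\qquad D<2,\qquad \theta>-2,\qquad \|w-\bar w\|^2+(1-\mu)q/\rho\le2\lambda^2(1-\lambda)<1. \tag{7}$$

The only zero with $\lambda=1$ is $P_0=(w^{(0)},0,1)$. The zero set also contains the ray

$$\mathcal R=\{(w^{(0)},\theta,1-\delta(\theta)/\gamma):\theta>0\}.$$

**Lemma 2.1** (Parameterized Sard theorem, see [1]) *Let $V\subset R^{n_1}$ and $U\subset R^{n_2}$ be open, and let $\Phi:V\times U\to R^k$ be $C^r$ with $r>\max\{0,n_2-k\}$. If $\Phi$ has $0$ as a regular value, then so does $\Phi(\alpha,\cdot)$ for almost every $\alpha\in V$.*

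**Lemma 2.2** *In either version, $0$ is a regular value of $H$ for almost all $(a,\gamma)$. For these parameters, $H^{-1}(0)$ contains a $C^2$ curve*

$$\Gamma:\ s\mapsto(w(s),\theta(s),\lambda(s)),\qquad 0\le s<S\le\infty,$$

*parameterized by arc length, which starts at $P_0$ with tangent $(0,-1,0)$. It does not meet $\mathcal R$, and it eventually leaves every compact subset of $\Omega$.*

*Proof* Regard $a$ and $\gamma$ as variables, and consider a zero of $H$. There

$$\partial H_3/\partial y=-\operatorname{diag}(\mu c_i/y_i+\kappa\rho y_i)$$

is nonsingular. The block $H_2$ does not depend on $y$, and $\partial H_2/\partial(x,z)=(\nabla v^T,-\kappa\rho I)$ has full row rank. Thus, if $\varepsilon\ne0$, the derivative of $(H_1,H_2,H_3)$ in $(w,a)$ is onto.

If $\varepsilon=0$, then $\lambda\ge\frac12$ and $x=x^{(0)}$, and $H_1=H_2=0$ gives $z=0$. Hence

$$\frac{\partial(H_1,H_2,H_3)}{\partial w}=\begin{pmatrix}\rho I&0&\nabla v\\ \nabla v^T&0&-\kappa\rho I\\ Y\nabla u^T&\partial H_3/\partial y&0\end{pmatrix}. \tag{8}$$

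This matrix is nonsingular because $\kappa\rho I+\nabla v^T\nabla v/\rho$ is positive definite.

Only $H_4$ depends on $\gamma$, and $\partial H_4/\partial\gamma\neq0$ for $\lambda<1$. At $P_0$ we have $\partial H_4/\partial w=0$ and $\partial H_4/\partial\lambda=\gamma$. So the full derivative is onto at every zero, and Lemma 2.1 applies with $r=2$.

For regular parameters, $H^{-1}(0)$ is a one-dimensional submanifold that is closed in $\Omega$. The component through $P_0$ contains the unbounded set $\mathcal R$, so it is a properly embedded line. The set $\mathcal R$ is connected, and it is open and closed in $H^{-1}(0)\setminus\{P_0\}$. It is therefore one of the two halves into which $P_0$ divides this line. Let $\Gamma$ be the other half, together with $P_0$. Near $P_0$ it consists of the points $(w^{(0)},\theta,1-\delta(\theta)/\gamma)$ with $\theta\le0$, which gives the tangent. □

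From now on $(a,\gamma)$ is as in Lemma 2.2.

**Lemma 2.3** *If $\theta(s)$ is bounded above, then $(w(s),\theta(s),\lambda(s))$ converges as $s\to S$ to a point $(w^\infty,\theta^\infty,0)$. Moreover, $w^\infty$ solves (2) and $q(w^\infty,\rho(\theta^\infty))=0$.*

*Proof* By (4) and (7), $\theta$, $\rho$, $\bar w$ and $w$ are bounded on $\Gamma$. Then $H_3=0$ gives $y_i\ge\mu c_i/C$ for a constant $C$. For each $\epsilon>0$, the part of $\Gamma$ with $\lambda\ge\epsilon$ thus lies in a compact subset of $\Omega$. By Lemma 2.2, $\lambda(s)\to0$.

Suppose that $\liminf\theta(s)<\limsup\theta(s)$. Choose $\theta'$ strictly between them, with $3^K\theta'\in\frac12+\mathbb Z$ for some integer $K\ge0$. Then $p(3^k\theta')=0$ for all $k\ge K$. If $\lambda$ is so small that $t(\theta',\lambda)\ge K+1$, the weights $\sigma(t-k)-\sigma(t-k-1)$ in (5) sum to $1$ and vanish for $k<K$. Hence $D(\theta',\lambda)\ge2$. But $\theta(s)=\theta'$ for $s$ arbitrarily near $S$, contradicting (7).

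So $\theta(s)$ has a limit $\theta^\infty$. By (7) and the continuity of $\bar w$, we get $w(s)\to w^\infty=\bar w(\theta^\infty,0)$. Since $\mu\to0$ and $\rho(w-\bar w)\to0$, the first three blocks of (6) give the equations in (2). Along $\Gamma$ we have $y>0$, and the bracket in $H_3$ is negative, which gives the inequalities. The assertion on $q$ follows from (7). □

It remains to bound $\theta$. We shall find a hyperplane $\theta=\theta^*>0$ that meets $H^{-1}(0)$ only on $\mathcal R$.

If MFCQ holds at $x^*\in X$, put $T=\ker\nabla v(x^*)^T$. The implicit function theorem gives a $C^3$ parameterization $\varphi$ of $\{v=0\}$ near $x^*$, defined near $0\in T$, with $\varphi(\nu)=x^*+\nu+O(\|\nu\|^2)$.

**Lemma 2.4** *If MFCQ holds at $x^*\in X$, then $x^*$ lies in the closure of $X^0$, and all points of $X^0$ sufficiently near $x^*$ lie in one component of $X^0$.*

*Proof* Take an MFCQ direction $d$ with $\|d\|\le1$, and put $g=u\circ\varphi$. Choose $r>0$ such that, for $\|\nu\|<2r$, we have $g_i(\nu)<0$ if $i\notin B(x^*)$ and $\nabla g_i(\nu)^Td<0$ if $i\in B(x^*)$. Then $g(\tau d)<0$ for $0<\tau\le r$, which proves the first claim.

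In particular, $g<0$ on a ball of some radius $r'<r$ about $rd$. If $\|\nu\|<r'$ and $g(\nu)<0$, then $g<0$ on the segment from $\nu$ to $\nu+rd$, and this segment ends in that ball. □

Define $F(w,\lambda)=(F_x,F_y,F_z)$ by

$$\begin{aligned}
F_x&=(1-\mu)[\nabla f(x)+\nabla u(x)y]+\nabla v(x)z+\varepsilon a,\\
F_y&=\mu(u(x^{(0)})+b)-u(x)-\mu Y^{-1}c,\\
F_z&=\mu v(x^{(0)})-v(x).
\end{aligned}$$

The first three equations in (6) are equivalent to

$$F_x+\rho(x-\bar x)=0,\qquad F_y+\kappa\rho(y-\bar y)=0,\qquad F_z+\kappa\rho(z-\bar z)=0. \tag{9}$$

The next lemma provides a comparison path, which is used only in the analysis.

**Lemma 2.5** *In version (I), let $x^*\in X_c$ be a K-K-T point at which MFCQ holds. Then there are a solution $w^*=(x^*,y^*,z^*)$ of (2) and a Lipschitz path $\tilde w:[0,\frac12]\to R^N$ such that:*

*(i) $\tilde w(0)=w^*$, $\tilde w(\frac12)=w^{(0)}$, and $\tilde y(\lambda)>0$ for $\lambda>0$;*

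*(ii) $E(\lambda)=F(\tilde w(\lambda),\lambda)$ extends to a Lipschitz map on $[0,\frac12]$ with $E(0)=E(\frac12)=0$;*

*(iii) $E_y=E_z=0$, and $\tilde x(\lambda)\in X^0$ for $\lambda>0$.*

*In version (S), a Lipschitz path with (i) and (ii) exists for every solution $w^*$ of (2).*

*Proof* In both versions we take $\tilde z=(1-\mu)z^*$.

*Version (S).* Put $\tilde x=(1-\mu)x^*+\mu x^{(0)}$ and

$$\beta_i=(1-\mu)(y_i^*+u_i(x^*))+\mu(y_i^{(0)}-b_i),\qquad \tilde y_i=\tfrac12\Big(\beta_i+\sqrt{\beta_i^2+4\mu c_i}\Big).$$

Since $\sqrt\mu$ is Lipschitz, so are $\tilde y_i$ and $\mu c_i/\tilde y_i=\tilde y_i-\beta_i$. At $\lambda=0$ these two functions equal $y_i^*$ and $-u_i(x^*)$, by complementarity. At $\lambda=\frac12$ they equal $y_i^{(0)}$ and $b_i$. This proves (i) and (ii).

*Version (I).* Constraint gradients are evaluated at $x^*$ in this paragraph and the next two. The convex set $\Lambda$ of multipliers at $x^*$ is compact. Indeed, multiplying the first equation of (2) by an MFCQ direction bounds $y$, and the rank condition then bounds $z$. Let $I\subset B(x^*)$ consist of the indices $i$ for which $y_i>0$ somewhere on $\Lambda$. Let $(y^*,z^*)$ maximize $\sum_{i\in I}c_i\log y_i$ over $\Lambda$. Then $y_i^*>0$ for $i\in I$, and the Lagrange rule for affine constraints gives $d_0\in T$ with

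$$\nabla u_i^Td_0=-c_i/y_i^*\qquad(i\in I).$$

There is also $d_1\in T$ with

$$\nabla u_i^Td_1=0\quad(i\in I),\qquad \nabla u_i^Td_1<0\quad(i\in B(x^*)\setminus I).$$

Otherwise Motzkin's theorem of the alternative gives a relation $\sum_{i\in B(x^*)}\alpha_i\nabla u_i+\nabla v\,\zeta=0$ in which the $\alpha_i$, $i\notin I$, are nonnegative and not all zero. Adding a small positive multiple of $(\alpha,\zeta)$ to $(y^*,z^*)$ would contradict the definition of $I$.

For small $\lambda$ put $\tilde x(\lambda)=\varphi(\lambda^2d_1+\lambda^3d_0)$. Taylor's formula gives

$$u_i(\tilde x(\lambda))=u_i(x^*)+\lambda^2\nabla u_i^Td_1+\lambda^3\nabla u_i^Td_0+R_i(\lambda),\qquad R_i=O(\lambda^4),\quad R_i'=O(\lambda^3).$$

Let $k_i=3$ for $i\in I$, $k_i=2$ for $i\in B(x^*)\setminus I$, and $k_i=0$ otherwise. Then $-u_i(\tilde x)/\lambda^{k_i}$ is Lipschitz near $0$ and has a positive limit, which is $c_i/y_i^*$ for $i\in I$. Hence, for some $\lambda'\in(0,\frac14]$, we have $\tilde x\in X^0$ on $(0,\lambda']$, and

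$$\tilde y_i=-\mu c_i/u_i(\tilde x) \tag{10}$$

is Lipschitz there and tends to $y_i^*$ as $\lambda\to0$.

Since $x^*\in X_c$, Lemma 2.4 shows that $\tilde x(\lambda')$ lies in the component of $X^0$ containing $x^{(0)}$. This component is a connected $C^3$ manifold. Extend $\tilde x$ over $[\lambda',\frac12]$ by a Lipschitz path in it ending at $x^{(0)}$, and define $\tilde y$ by (10). Properties (i)–(iii) follow. □

**Lemma 2.6** *Let $J\ge2$ be an even integer. Let $\hat w:[0,\frac12]\to R^N$ have Lipschitz constant at most $J/2$, with $\hat w(\frac12)=w^{(0)}$. Then there is $\theta^*\in[J,J+\frac13]$ such that $D(\theta^*,\cdot)\equiv\delta(\theta^*)$ and*

$$|\bar w_i(\theta^*,\lambda)-\hat w_i(\lambda)|\le2Je^{-J}\lambda^4\qquad(0<\lambda\le\tfrac12,\ i=1,\dots,N).$$

*Proof* Take $\theta^*=J+\sum_{r\ge1}2\alpha_r3^{-r-1}$ with $\alpha_r\in\{0,1\}$, and put $\alpha_0=0$. Modulo $2$, the number $3^r\theta^*$ lies in $[0,\frac13]$ if $\alpha_r=0$ and in $[\frac23,1]$ if $\alpha_r=1$. Thus $p(3^r\theta^*)=1-2\alpha_r$. It follows that $D(\theta^*,\cdot)\equiv\delta(\theta^*)$, and that the signs $p(3^{kN+i}\theta^*)$ in (4) can be prescribed independently, while $\rho(\theta^*)=J$.

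Put

$$h_k=\lambda_k-\lambda_{k+1}=\frac{e^{-J}}3\int_k^{k+1}(8+\tau e^{-J})^{-4/3}\,d\tau .$$

Increasing $\tau$ by $1$ multiplies the integrand by at least $(8/9)^{4/3}>\frac34$. Hence $h_{k+1}\ge\frac34h_k$ and $h_k\le\frac49e^{-J}\lambda_{k+1}^4$.

Fix $i$, and let $\epsilon_k=\bar w_i(\theta^*,\lambda_k)-\hat w_i(\lambda_k)$. Then $\epsilon_0=0$, and $\epsilon_k$ depends only on the signs of steps $0,\dots,k-1$. Choose the sign of step $k$ to be $-1$ if $\epsilon_k\ge0$, and $+1$ otherwise. If $|\epsilon_k|\le2Jh_k$, then

$$|\epsilon_{k+1}|\le\big||\epsilon_k|-Jh_k\big|+\tfrac12Jh_k\le\tfrac32Jh_k\le2Jh_{k+1}.$$

By induction, $|\epsilon_k|\le2Jh_k$ for all $k$. On $[\lambda_{k+1},\lambda_k]$ the error is therefore at most $(2+1+\frac12)Jh_k\le2Je^{-J}\lambda^4$. □

Call a solution $w^*$ of (2) *admissible* if, for some constant $C$, we have $q(w,J)\le C\|w-w^*\|^2$ for all $w$ and all large integers $J$. When $q\equiv0$, every solution is admissible.

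**Lemma 2.7** *The function $\theta(s)$ is bounded above in each of the following cases:*

- *in version (I), if $X_c$ contains a K-K-T point $x^*$ at which MFCQ holds, and all solutions of (2) with $x=x^*$ are admissible;*
- *in version (S), if (2) has an admissible solution.*

*Proof* Take an admissible $w^*$, with $\tilde w$ and $E$ as in Lemma 2.5. For $\lambda\in[\frac12,1]$ put $\tilde w=w^{(0)}$ and $E=F(w^{(0)},\lambda)=0$. Let $J$ be a large even integer, and set

$$\hat w=\tilde w+E/J.$$

Then $\tilde w(\lambda)$ solves (9) with $\rho=J$ and anchor $\hat w(\lambda)$. The Lipschitz constant of $\hat w$ is bounded independently of $J$, so Lemma 2.6 provides $\theta^*$. The error $\omega=\bar w(\theta^*,\lambda)-\hat w(\lambda)$ vanishes for $\lambda\ge\frac12$, and $\|\omega\|\le CJe^{-J}\lambda^4$. Here and below, $C$ denotes constants independent of $J$ and $\lambda$.

Let $(w,\theta^*,\lambda)$ be any zero of $H$. For large $J$, (7) gives $\|w-\tilde w(\lambda)\|\le2$. So $w$ and $\tilde w$ lie in a ball independent of $J$, on which $F_x(\cdot,\lambda)$ is Lipschitz uniformly in $\lambda$. Let $\Delta$ denote the value at $w$ minus the value at $\tilde w(\lambda)$. Subtracting the two systems (9) gives

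$$\begin{aligned}
\Delta F_x+J(\Delta x-\omega_x)&=0,\\
\frac{\mu c_i}{y_i\tilde y_i}\Delta y_i+\kappa J(\Delta y_i-\omega_{y,i})&=\Delta u_i,\\
\kappa J(\Delta z-\omega_z)&=\Delta v.
\end{aligned} \tag{11}$$

We claim that, for large $J$,

$$\|\Delta w\|\le CJ\|\omega\|/\mu. \tag{12}$$

If $\kappa=1$, the three lines of (11) bound $\|\Delta x\|$, $\|\Delta y\|$ and $\|\Delta z\|$, respectively, by $\|\omega\|+C\|\Delta w\|/J$. This proves (12).

If $\kappa=0$, then (11) gives $\Delta v=0$ and $\Delta y^T\Delta u\ge0$. Both $\nabla u(x)^T\Delta x$ and $\nabla u(\tilde x)^T\Delta x$ equal $\Delta u+O(\|\Delta x\|^2)$, and likewise for $v$. Hence

$$\Delta x^T\Delta F_x\ge(1-\mu)\Delta y^T\Delta u+\Delta z^T\Delta v-C\|\Delta x\|^2\ge-C\|\Delta x\|^2 .$$

Multiplying the first line of (11) by $\Delta x^T$ now yields $\|\Delta x\|\le2\|\omega\|$ for large $J$. The second line yields $\|\Delta y\|\le C\|\omega\|/\mu$. Using the first line again,

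$$\|\nabla v(\tilde x)\Delta z\|\le C(\|\Delta x\|+\|\Delta y\|)+3J\|\omega\|.$$

The matrix $\nabla v$ has full column rank on the compact image of $\tilde x$, so (12) follows.

Suppose that $\lambda\le\frac12$. Since $\mu\ge\lambda^3$, (12) gives $\|\Delta w\|\le CJ^2e^{-J}\lambda$. Also $\|E\|\le C\lambda$ and $\|\tilde w-w^*\|\le C\lambda$. Therefore

$$\|w-\bar w\|\le\|\Delta w\|+\|E\|/J+\|\omega\|\le C\lambda/J,\qquad q(w,J)\le C\lambda^2 .$$

As $D=\delta(\theta^*)<\frac14$ and $\gamma(1-\lambda)>\frac12$, we obtain $H_4\le\lambda^2(C/J-\frac14)<0$ for large $J$. This is a contradiction.

Hence $\lambda>\frac12$. Then $\omega=0$, so $w=w^{(0)}$ by (12), and $H_4=0$ places the zero on $\mathcal R$. The curve $\Gamma$ starts at $\theta=0$ and avoids $\mathcal R$, so $\theta(s)<\theta^*$ for all $s$. □

We say that $\Gamma$ *converges* if, as $s\to S$, we have $\lambda(s)\to0$ and $w(s)$ tends to a single solution of (2).

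**Theorem 2.1** *Let $f,u,v$ be $C^3$, and let $\nabla v$ have full column rank on $X^0$. Take any $x^{(0)}\in X^0$ and $y^{(0)}>0$, and let $H$ be version (I) of (6) with $q\equiv0$. For almost all $(a,\gamma)\in R^n\times(1,2)$, the $C^2$ curve $\Gamma$ exists, satisfies $x(s)\in X^0$ and $y(s)>0$, and has the following properties.*

*(a) If $X_c$ contains a K-K-T point at which MFCQ holds, then $\Gamma$ converges.*

*(b) If MFCQ holds on $X$, then $\Gamma$ converges if and only if the connected component of $X$ containing $x^{(0)}$ contains a K-K-T point. In particular, $\Gamma$ converges if (1) has a local minimizer in that component.*

*Proof* Lemma 2.2 gives the curve, and Lemmas 2.7 and 2.3 give (a).

For (b), note that $X_c$ is a closed connected subset of $X$. By Lemma 2.4, each point of $X_c$ has an open neighborhood $U$ with $U\cap X^0\subset X_c$. By the same lemma $X^0$ is dense in $X$, so $U\cap X\subset X_c$. Thus $X_c$ is also open in $X$, and it is the component of $x^{(0)}$. Sufficiency follows from (a). Necessity holds because $x(s)\in X_c$ for all $s$. Finally, under MFCQ every local minimizer is a K-K-T point. □

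**Theorem 2.2** *Let $f,u,v$ be $C^3$. Take any $x^{(0)}\in R^n$ and $y^{(0)},b>0$, and let $H$ be version (S) of (6) with $q\equiv0$. For almost all $(a,\gamma)$, the curve $\Gamma$ exists, and it converges if and only if (1) has a K-K-T point. If there is none, $\theta(s)$ is unbounded above.*

*Proof* Combine Lemmas 2.2, 2.7 and 2.3. □

Let $L=f+y^Tu+z^Tv$. A solution of (2) satisfies the *strong second-order sufficient condition* if $\nabla^2_{xx}L$ is positive definite on $\{d:\nabla v^Td=0,\ Y\nabla u^Td=0\}$. Its $x$-component is then a strict local minimizer.

**Theorem 2.3** *Consider the setting of Theorem 2.1(b) or of Theorem 2.2, with $q$ chosen as below. In version (I), count only solutions with $x\in X_c$. The following statements hold for almost all $(a,\gamma)$.*

*(a) Fix $f_0\in R$, and take $q=\sigma(f(x)-f_0)$. Then $\Gamma$ converges if and only if some K-K-T point satisfies $f\le f_0$. The limit then satisfies this bound.*

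*(b) Let the data be $C^4$. In version (I), assume that the active constraint gradients, including those of $v$, are linearly independent on $X$. Put*

$$M(w,r)=\nabla^2_{xx}L+r(\nabla u\,Y^2\nabla u^T+\nabla v\nabla v^T)-I/r,\qquad q=\sigma\Big(\sum_A\max\{-\det A,0\}^3\Big),$$

*where $A$ runs over the principal submatrices of $M(w,r)$. Then $\Gamma$ converges if and only if some solution of (2) satisfies the strong second-order sufficient condition. The limit then satisfies this condition.*

*Proof* In both cases $q$ is $C^2$. If $\Gamma$ converges, then $\theta(s)$ is bounded above. Indeed, $t\ge1$ whenever $\lambda^{-3}\ge9$, and then $D\ge2$ on $\theta\in\frac12+\mathbb Z$. By (7), $\theta(s)$ eventually stays between two consecutive half-integers. So Lemma 2.3 shows that $q$ vanishes at the limit.

In (a), this means that $f\le f_0$ at the limit. Conversely, if $f(x^*)\le f_0$, then $q$ and its gradient vanish at $x^*$. Since $q\le1$, every solution of (2) with $x=x^*$ is admissible.

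In (b), $q=0$ exactly when $M$ is positive semidefinite, and this implies the second-order condition. Conversely, let that condition hold at $w^*$. By Finsler's lemma, $M(w^*,r_0)$ is positive definite for some $r_0>0$. Since $M$ is continuous in $w$ and increasing in $r$, there is a neighborhood of $w^*$ on which $q(\cdot,r)=0$ for all $r\ge r_0$. Since $q\le1$, the solution $w^*$ is admissible. In version (I) it is the only solution with $x=x^*$, by linear independence.

Lemmas 2.7 and 2.3 complete both proofs. □

**Remark 2.1** Assumption (A₂) implies MFCQ, and a continuous feasible path has all its limit points in the component of its starting point. Therefore, whenever the assumptions and conclusion of [11, Theorem 2.1] hold for a starting point, our curve from that point converges. The same comparison applies to any theorem that produces, under MFCQ on $X$, a continuous feasible path from a point of $X^0$ with a K-K-T limit point.

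**Example 2.1** In $R^2$, minimize $f(x)=x_1/(1+\|x\|^2)$ subject to $\frac14-\|x\|^2\le0$. Every ray from a boundary point meets $X$ again, so no mapping $\xi$ satisfies both (A₂) and (A₃). Along $x^{(k)}=(k,0)$ we have $(\zeta-x^{(k)})^T\nabla f(x^{(k)})\to0$ for every $\zeta$. This is a solution at infinity in the sense of [11], so (A₁) fails as well. The feasible sublevel set of $x^{(0)}$ is unbounded if $x_1^{(0)}\ge0$. However, $X$ is connected, MFCQ holds, and $(-1,0)$ is a minimizer. Theorem 2.1 gives convergence from every strictly feasible point.

## 3 Algorithmic analysis

At each point with $\lambda>0$, the sums (4) and (5) are finite. The curve $\Gamma$ can therefore be described by the usual equations of numerical continuation.

**Theorem 3.1** *For the parameters in Lemma 2.2, $P(s)=(w(s),\theta(s),\lambda(s))$ is determined by*

$$H'(P)\dot P=0,\qquad\|\dot P\|=1,\qquad \operatorname{sign}\det\begin{pmatrix}H'(P)\\ \dot P^T\end{pmatrix}=(-1)^{m+l+ml},\qquad P(0)=P_0. \tag{13}$$

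*Under the hypotheses of Lemma 2.7, each level $\lambda=\epsilon\in(0,1)$ is reached after finite arc length. Moreover, there is a constant $C$ such that, along $\Gamma$,*

$$\|\nabla_xL\|+\|v(x)\|+\|\max\{u(x),0\}\|+\|Yu(x)\|\le C\lambda. \tag{14}$$

*Proof* Since $H'$ has full rank on $\Gamma$, the determinant in (13) never vanishes. At $P_0$, the first three blocks of $H$ have zero derivative in $(\theta,\lambda)$, the derivative of $H_4$ is $(0,0,\gamma)$, and $\dot P=(0,-1,0)$. So the determinant is $\gamma$ times that of (8). Exchanging the last two block rows of (8) and taking a Schur complement gives the sign $(-1)^{ml}(-1)^{m+l}$. The conditions in (13) define a $C^1$ vector field near $\Gamma$, which gives uniqueness.

By Lemmas 2.7 and 2.3, $\lambda(s)\to0$, while $w$ and $\rho$ stay bounded. Then (14) follows from (6), because $\mu\le4\lambda$ and $\|w-\bar w\|\le\sqrt2\,\lambda$. □

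Predictor-corrector methods [17] can be applied to (13), with the left-hand side of (14) as a stopping test. We do not analyze their step sizes. The curve may backtrack often and may be very long. Exhaustive exploration cannot be avoided if one wants the guarantee of Theorem 2.2, as the next result shows.

Let $m=l=0$. A *path method* assigns to each $f\in C^\infty(R^n)$ a continuous path $x_{f,\alpha}$, for almost every parameter $\alpha$ in a fixed measure space. Call it *local* if $x_{g,\alpha}=x_{f,\alpha}$ whenever both are defined and $g=f$ near the closure of the image of $x_{f,\alpha}$. By (13), our method is local.

**Proposition 3.1** *Suppose that a local path method converges to a critical point, for almost every $\alpha$, whenever $f$ has a global minimizer. If $f$ is bounded below and has no critical point, then the image of $x_{f,\alpha}$ is dense in $R^n$ for almost every $\alpha$.*

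*Proof* For each closed ball $Q$ with rational center and radius, subtract from $f$ a smooth bump supported in $Q$, large enough that the resulting function $g_Q$ takes a value below $\inf f$. Then $g_Q$ has a global minimizer. For almost every $\alpha$, all the paths $x_{g_Q,\alpha}$ converge to critical points.

If the image of $x_{f,\alpha}$ is not dense, its closure misses some $Q$. By locality, $x_{f,\alpha}=x_{g_Q,\alpha}$. The limit of this path lies outside $Q$, so it is a critical point of $f$, a contradiction. □

## 4 Conclusions

For $C^3$ data and almost all auxiliary parameters, the homotopy (6) replaces the cone and unboundedness assumptions of [11] by conditions that are necessary as well as sufficient. Under MFCQ on the feasible set, the interior path converges exactly when its feasible component contains a K-K-T point. The shifted path converges exactly when a K-K-T point exists. The primal and dual variables converge without any analyticity or nondegeneracy assumption. The cost is one additional variable and a search that may be exhaustive. It remains open whether, on natural classes of problems, the anchor can be guided by the data so as to keep these guarantees and obtain useful bounds on the path length.
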